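# A zero–one law for quantum barren plateaus and cost concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus, cost concentration and narrow gorges are known to be equivalent for parameterized quantum circuits. That equivalence compares variances, so it applies only to landscapes that are flat outside an exponentially small set. We prove that flatness on a small part of the landscape already controls the rest. If the gradient is exponentially small in the qubit number $n$ on any fixed fraction of parameter space, then both the gradient and the deviation of the cost from a single constant are exponentially small on any prescribed fraction below one. Flatness on an inverse-polynomial fraction forces the cost and gradient variances down to $e^{-\Omega(n/\log n)}$, a rate that is optimal when qubit resets are allowed. The main tool is an inequality whose constants do not depend on the depth, the number of parameters or the Hilbert space dimension. The known equivalence is recovered as a limiting case.

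## I. Introduction

A variational quantum algorithm trains a parameterized quantum circuit (PQC) by minimizing a cost function, and its prospects depend on the shape of the cost landscape. The best-studied obstacle is the *barren plateau*, where the variance of every partial derivative is exponentially small in the number of qubits [2–4].

Arrasmith, Holmes, Cerezo and Coles [1], building on Ref. [5], proved that a barren plateau is equivalent to exponential concentration of the cost. When deep minima exist, it is also equivalent to a *narrow gorge*. Napp [6] obtained a sharper comparison of cost and gradient variances by Fourier analysis. Miao and Barthel [7] proved one for Haar-random gates and Riemannian gradients.

All of these results concern second moments, and a second moment can be dominated by rare parameters. They leave open whether a landscape can be exponentially flat on half of parameter space and rugged on the other half. They also allow a staircase, in which exponentially flat terraces of different heights are separated by thin slopes. Such landscapes could pass every variance test for trainability and still leave a randomly initialized optimizer without a usable gradient.

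In this work we show that neither landscape occurs for the circuits of Ref. [1]. We extend the equivalence between flatness and concentration from exponentially small exceptional sets to exceptional sets that cover most of parameter space. We also show that both properties spread from a small region to almost the whole landscape. The results hold at any depth, and with arbitrary fixed quantum channels between the rotations.

Section II fixes the setting and recalls earlier results. Section III states our theorems, Section IV gives an example showing that their logarithmic loss is needed, and Section V discusses consequences. The proofs are in the appendices.

## II. Background

### A. Circuits and costs

We consider circuits $U(\theta)=U_m\cdots U_1$ with

$$U_j=e^{-i\theta_jH_j/2}W_j,\qquad H_j=H_j^\dagger,\qquad H_j^2=\mathbb 1,$$

where the $W_j$ are fixed unitaries. As in Ref. [1], the angles are independent and uniform, and the cost is

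$$C(\theta)=\sum_i w_i\,\mathrm{Tr}\big[U(\theta)\rho_iU(\theta)^\dagger O_i\big].$$

We normalize so that $\sum_i|w_i|\,\|O_i\|\le1$. Rescaling by a factor $e^{o(n)}$ does not affect the decay rates in Theorem 2. We write $\mu$ for the uniform probability measure on $(\mathbb R/2\pi\mathbb Z)^m$, and $\mathrm E$ and $\mathrm{Var}$ refer to $\mu$. All sets are Borel, and vector norms are Euclidean.

After storing the label $i$ in an extra register and purifying, we have

$$C(\theta)=\langle\psi|U(\theta)^\dagger O\,U(\theta)|\psi\rangle,\qquad \|\psi\|=1,\quad \|O\|\le1. \tag{1}$$

Our proofs use only Eq. (1), in an arbitrary finite dimension. By Stinespring dilation they therefore also cover circuits in which each $W_j$ is replaced by a fixed channel, such as noise, measurement with feedback, or reset.

### B. Plateaus, concentration and gorges

A family of costs on $n$ qubits has a *barren plateau* if $\max_j\mathrm{Var}[\partial_jC]\le e^{-\Omega(n)}$. It is *exponentially concentrated* if $\mathrm{Var}[C]\le e^{-\Omega(n)}$. It has a *narrow gorge* if it is exponentially concentrated and its minimum lies at least $1/\mathrm{poly}(n)$ below its mean.

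In each angle, $C$ is a trigonometric polynomial of degree at most one. Parseval's identity therefore gives

$$\max_j\mathrm{Var}[\partial_jC]\le\mathrm{Var}[C]\le\sum_j\mathrm{Var}[\partial_jC]. \tag{2}$$

This is the form that the refinements of Refs. [6, 7] take for our circuits.

To go beyond variances, we keep track of the size of the exceptional set.

**Definition 1.** Let $\omega_n$ be a sequence with $\Omega(1)\le\omega_n\le O(n)$. A family of costs is

- *flat of order $\omega_n$* if $\|\nabla C\|\le e^{-\Omega(n)}$ outside a set of measure $e^{-\Omega(\omega_n)}$;
- *concentrated of order $\omega_n$* if, for some constants $c_n\in[-1,1]$, we have $|C-c_n|\le e^{-\Omega(n)}$ outside a set of measure $e^{-\Omega(\omega_n)}$.

Suppose $m\le e^{o(n)}$. By Markov's inequality and the bounds $|C|,|\partial_jC|\le1$, flatness of order $n$ is a barren plateau and concentration of order $n$ is exponential concentration. Order $1$ asks for smallness only on some fixed positive fraction of parameter space.

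### C. Anti-concentration inequalities

Remez-type inequalities limit how small a function can be on one set if it is large on another. Bourgain [8] and Carbery and Wright [9] proved dimension-free versions for polynomials on convex bodies. Nazarov, Sodin and Volberg [10] treated bounded analytic functions on a complex ball. Versions for Haar-random unitaries, with applications to random circuits, appear in Refs. [11, 12].

The exponents in these inequalities depend on the degree, or on the size of the function in a complex domain. A cost function can have total degree $m$, and it can be as large as $e^{\Omega(m)}$ when each angle has an imaginary part of order one. A direct application therefore gives no information at the scale $e^{-\Theta(n)}$ once $m\gg n$.

We follow Bourgain in combining the Knothe map [13] with a one-dimensional Remez inequality. We control the displacement one coordinate at a time, in the spirit of Marton [14]. The additional observation is that on a torus the Knothe displacement can be chosen to be a martingale difference sequence in the order of the gates. Unitarity then removes the degree from the problem.

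## III. Results

Our starting point is a random line segment that begins in a given set and spreads over the whole landscape. Along this segment, the growth of the cost at complex arguments is governed by the measure of the set alone.

**Lemma 1.** Let $\mu(B)=e^{-b}$, and let $\mathrm P_B$ and $\mathrm E_B$ refer to a uniformly random point $y\in B$. There are measurable functions $u(y)\in\mathbb R^m$ and $Q(y)\ge\|u(y)\|^2$ with the following properties.

1. For every $\lambda\in(0,1)$ and every set $D$, $\;\mathrm P_B[y+\lambda u\in D]\le e^{(1-\lambda)b}\mu(D)$.
2. $\mathrm E_B\,e^{Q/(8\pi^2)}\le e^{b/2}$.
3. For every cost of the form (1) and every $\lambda\in\mathbb C$,
$$\mathrm E_B\Big[|C(y+\lambda u)|\,e^{-(\mathrm{Im}\,\lambda)^2Q/2}\Big]\le1.$$

The proof is in Appendix A.

### A. Partial plateaus imply cost concentration

Our first theorem passes from one region of the landscape to nearly all of it.

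**Theorem 1.** Let $C$ be of the form (1), with any number of parameters. Let $\alpha,\beta\in(0,1)$ and $s,t\ge0$, and let $A$ be a set with $\mu(A)\ge\alpha$. Assume one of the following.

- **(a)** $\|\nabla C\|\le e^{-t}$ on $A$, and $c$ is a median of $C$ on $A$.
- **(b)** $|C-c|\le e^{-t}$ on $A$, where $c\in[-1,1]$.

Put $a=\ln\frac{20}{\alpha}$, $b=\ln\frac e\beta$ and $\gamma=\ln\frac1{1-\alpha}$. If

$$t>8000\,(s+a+b)\Big[a+\ln\Big(1+\frac b\gamma\Big)\Big], \tag{3}$$

then

$$\mu\big\{|C-c|\ge e^{-s}\big\}<\beta .$$

Nothing is assumed about the shape of $A$, which may be highly disconnected. We have not optimized the numerical constant.

The proof, in Appendix B, applies Lemma 1 to a set on which $C$ is far from $c$. Some segment starting there spends a definite amount of time in $A$, and along it $C$ behaves like a polynomial of degree $O(s+a+b)$.

Theorem 1 also turns a lower bound on the variance into a statement about most initializations.

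**Corollary 1.** For each $\alpha\in(0,1)$ there is a constant $K_\alpha$ with the following property. If $\mathrm{Var}[C]\ge e^{-L}$ with $L\ge2$, then

$$\mu\big\{\|\nabla C\|\le e^{-K_\alpha L\ln L}\big\}<\alpha .$$

The same holds with $|C-c|$ in place of $\|\nabla C\|$, for every $c\in[-1,1]$.

Indeed, $\mathrm E(C-c)^2\ge e^{-L}$ and $|C-c|\le2$ give $\mu\{(C-c)^2\ge e^{-L}/2\}\ge e^{-L}/8$. Thus the conclusion of Theorem 1 fails for some $s,b=O(L)$, and so Eq. (3) must fail.

For example, an inverse-polynomial cost variance guarantees a gradient of norm at least $n^{-O(\log\log n)}$ at 99% of all points, at any depth. Equation (2) guarantees a sizable gradient only on an inverse-polynomial fraction.

### B. Partial concentration implies a plateau

For the converse direction we use an elementary estimate, proved in Appendix C.

**Lemma 2.** For every real $c$ and every $\tau>0$,

$$\mu\big\{\tau\|\nabla C\|>\sqrt m\,|C-c|\big\}\le m\tau .$$

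Together with Theorem 1, it gives our main result.

**Theorem 2.** Consider a family of costs as in Section II A, with $m\le e^{o(n)}$.

1. **Equivalence at every order.** For every $\omega_n$ as in Definition 1, the family is flat of order $\omega_n$ if and only if it is concentrated of order $\omega_n$.

2. **Zero–one law.** Suppose $\omega_n=o(n)$ and either property holds. Then, for every constant $\kappa>0$, both hold with an exceptional set of measure at most $e^{-\kappa\omega_n}$. The rate in $e^{-\Omega(n)}$ may depend on $\kappa$. In particular, either property on some fixed positive fraction of parameter space implies both on every fixed fraction below one.

3. **From a small region to the variances.** Suppose that $\|\nabla C\|\le e^{-\Omega(n)}$, or that $|C-c_n|\le e^{-\Omega(n)}$, on a set of measure at least $1/\mathrm{poly}(n)$. Then
$$\max_j\mathrm{Var}[\partial_jC]\le\mathrm{Var}[C]\le e^{-\Omega(n/\log n)} .$$
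Consequently, the points at which $C$ lies $1/\mathrm{poly}(n)$ or more below its mean occupy a fraction at most $e^{-\Omega(n/\log n)}$.

The proof is in Appendix C. Taking $\omega_n=n$ in part 1 gives the equivalence theorem of Ref. [1], including its statement about narrow gorges.

### C. Two cases without the logarithm

In two common situations, smallness on a fixed fraction implies a barren plateau in the strict sense.

**Proposition 1.**

1. If $m=O(n)$, then flatness or concentration of order $1$ is equivalent to a barren plateau.
2. If $O\ge0$ in Eq. (1), then for every $m$,
$$\exp\big(\mathrm E\ln C\big)\ge(\mathrm E\,C)^2. \tag{4}$$
In particular, if $C\le e^{-t}$ on a set of measure $\alpha$, then $\mathrm{Var}[C]\le\mathrm E\,C\le e^{-\alpha t/2}$.

The proof is in Appendix D. Part 2 applies to fidelities, and hence to global costs of the form $1-C$. Equality holds in Eq. (4) for the fidelity $\prod_j\cos^2(\theta_j/2)$, which underlies the original example of a narrow gorge [3].

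## IV. Demonstration of sharpness

The next example, constructed in Appendix E, shows that typical values can be far smaller than any fixed power of the variance.

**Proposition 2.** For every sufficiently large even $k$ there is a cost with $m=k^4$ parameters such that $\mathrm{Var}[C]\ge e^{-10k}/8$, while

$$|C|+\|\nabla C\|\le k^{-k/2}e^{O(k)}$$

on a set of measure at least $1/3$. It can be realized by one layer of rotations on $m$ qubits, or by a circuit with measurements and resets on $O(\log k)$ qubits.

The first realization shows that the exponent $L\ln L$ in Corollary 1 cannot be improved, even for unitary circuits.

Pad the second realization with idle qubits until $n=\lceil k\ln k\rceil$. The resulting family has polynomially many gates and is flat of order $1$, but its variance is at least $e^{-O(n/\log n)}$. Part 3 of Theorem 2 is therefore optimal for the class of circuits that it covers.

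The independence of the angles is also needed. Rotate an odd number $n$ of qubits, each prepared in $|+\rangle$, about the $Z$ axis by one shared angle $\theta$. Then measure the majority of their $X$ values. By Hoeffding's inequality, the cost is exponentially close to $\mathrm{sign}(\cos\theta)$ whenever $\cos\theta$ is bounded away from zero. This is a staircase.

## V. Discussion

For circuits with independent uniform angles, the equivalence between vanishing gradients and cost concentration holds for typical values as well as for variances. A landscape that is exponentially flat on 1% of parameter space is exponentially flat on 99%, and there it is exponentially close to a single height.

This bears on the proposal of Ref. [1] to diagnose barren plateaus from sampled cost differences. A small sample can miss the rare parameters that dominate a variance. However, $[C(\theta)-C(\theta')]/2$ is itself a cost of the form (1) in $2m$ angles. Suppose $\mathrm{Var}[C]=e^{-L}$ with $L\ge2$. Corollary 1 and Chebyshev's inequality show that a single random difference satisfies

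$$\tfrac12L-O(1)\le\ln\frac1{|C(\theta)-C(\theta')|}\le O(L\ln L)$$

with probability at least $0.9$. One difference thus determines the exponent of the variance up to a logarithmic factor. This is a statement about high-precision simulation, since resolving such a difference on hardware can take exponentially many shots.

One question remains open. We do not know whether the factor $\log n$ in Theorem 2 can be removed for purely unitary circuits on $n$ qubits with $m\gg n$. Our example needs either resets or more qubits.

## Appendix A: Proof of Lemma 1

In this appendix, an integral over one angle is normalized to have total mass one.

**Construction.** Let $h_j$ be the conditional density of $y_j$ given $y_{<j}=(y_1,\dots,y_{j-1})$ under $\mathrm P_B$. Set $h_j=1$ if the marginal density of $y_{<j}$ vanishes. For fixed $y_{<j}$, the function $h_j$ is bounded and nonnegative, with $\int h_j=1$. Moreover,

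$$\prod_jh_j(y_j)=e^{b}\,1_B(y)\qquad\mu\text{-almost everywhere}. \tag{A1}$$

Let $v_j$ be the periodic Lipschitz function with $v_j'=h_j-1$ and $\int v_j=0$. Define

$$u_j=v_j(y_j),\qquad \varepsilon_j=\int|h_j-1|,\qquad Q=\pi^2\sum_j\varepsilon_j^2 .$$

Both $v_j$ and $\varepsilon_j$ are determined by $y_{<j}$.

The total variation of $v_j$ around the circle is $2\pi\varepsilon_j$, so its oscillation is at most $\pi\varepsilon_j$. Since $v_j$ has mean zero, $|u_j|\le\pi\varepsilon_j$. Hence $\|u\|^2\le Q$. Periodicity also gives

$$\mathrm E_B[u_j\mid y_{<j}]=\int v_jh_j=\int v_j+\int v_jv_j'=0. \tag{A2}$$

**Property 1.** For $\lambda\in(0,1)$, the map $x\mapsto x+\lambda v_j(x)$ is a bi-Lipschitz homeomorphism of the circle. Its derivative is $1-\lambda+\lambda h_j\ge h_j^\lambda$. Therefore, for every $\Phi\ge0$,

$$\int\Phi\big(x+\lambda v_j(x)\big)\,h_j(x)^\lambda\le\int\Phi . \tag{A3}$$

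By Eq. (A1),

$$\mathrm P_B[y+\lambda u\in D]=e^{(1-\lambda)b}\int1_D(y+\lambda u)\prod_jh_j(y_j)^\lambda\,d\mu(y).$$

Applying Eq. (A3) to $y_m,y_{m-1},\dots,y_1$, in this order, bounds the integral by $\mu(D)$.

**Property 2.** Put $r_j=\int\sqrt{h_j}$. The Cauchy–Schwarz inequality gives

$$\varepsilon_j^2\le\int(\sqrt{h_j}-1)^2\int(\sqrt{h_j}+1)^2=4(1-r_j^2).$$

Thus $\mathrm E_B[h_j(y_j)^{-1/2}\mid y_{<j}]=r_j\le e^{-\varepsilon_j^2/8}$. Iterated conditioning yields

$$\mathrm E_B\prod_je^{\varepsilon_j^2/8}\,h_j(y_j)^{-1/2}\le1 .$$

By Eq. (A1), this is the claim.

**Property 3.** Let $\xi=\mathrm{Im}\,\lambda$, let $\psi_0(\lambda)=\psi$, and set

$$\psi_j(\lambda)=e^{-i(y_j+\lambda u_j)H_j/2}\,W_j\psi_{j-1}(\lambda).$$

The vector $\phi=W_j\psi_{j-1}(\lambda)$ is determined by $y_{<j}$, and

$$\|\psi_j(\lambda)\|^2=\langle\phi|e^{\xi u_jH_j}|\phi\rangle .$$

By Eq. (A2), the bound $|u_j|\le\pi\varepsilon_j$ and convexity,

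$$\mathrm E_B[e^{\pm\xi u_j}\mid y_{<j}]\le\cosh(\pi\varepsilon_j\xi)\le e^{\pi^2\varepsilon_j^2\xi^2/2}.$$

Decomposing $\phi$ into the two eigenspaces of $H_j$, we find

$$\mathrm E_B\big[\|\psi_j(\lambda)\|^2\mid y_{<j}\big]\le e^{\pi^2\varepsilon_j^2\xi^2/2}\,\|\psi_{j-1}(\lambda)\|^2 .$$

Hence $\mathrm E_B[\|\psi_m(\lambda)\|^2e^{-\xi^2Q/2}]\le1$, and the same holds for $\bar\lambda$.

Finally, $C(y+\lambda u)=\langle\psi_m(\bar\lambda)|O|\psi_m(\lambda)\rangle$, because both sides are entire in $\lambda$ and agree on the real line. Its modulus is at most $\frac12\|\psi_m(\bar\lambda)\|^2+\frac12\|\psi_m(\lambda)\|^2$, which proves the claim. ∎

## Appendix B: Proof of Theorem 1

We use a standard Cartan–Remez estimate; compare Lemma B of Ref. [10]. We include a proof for completeness.

**Lemma 3.** Let $g$ be entire, with $g(0)\ne0$ and $|g|\le M$ on $|z|\le2$. Let $J\subset[-1,1]$ have length at least $\ell$, where $0<\ell\le1$. Then

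$$\inf_{z\in J}\ln\frac M{|g(z)|}\le4\ln\frac{17}\ell\cdot\ln\frac M{|g(0)|}.$$

*Proof.* Dividing $g$ by the Blaschke product of its zeros $\zeta$ in the disc $|z|<2$ gives

$$\ln\frac M{|g(z)|}=p(z)+\sum_\zeta G_\zeta(z),\qquad G_\zeta(z)=\ln\left|\frac{4-\bar\zeta z}{2(z-\zeta)}\right|\ge0,$$

where $p$ is harmonic and nonnegative in that disc. It suffices to show that the average of each term over $J$ is at most $4\ln(17/\ell)$ times its value at $0$.

Harnack's inequality gives $p\le3p(0)$ on $J$. For $|\zeta|\ge3/2$, the same inequality in the disc $|z|<3/2$ gives $G_\zeta\le5G_\zeta(0)$ on $J$. Both factors are smaller than $4\ln17$.

For $|\zeta|<3/2$, we have $G_\zeta(0)>\ln(4/3)>1/4$, and $G_\zeta(z)\le\ln(3/|z-\mathrm{Re}\,\zeta|)$ on $J$. Among sets of a given length, the average of this last function is largest on the interval centered at $\mathrm{Re}\,\zeta$. The average is therefore at most $\ln(6e/\ell)\le\ln(17/\ell)$. ∎

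We now prove Theorem 1 by contraposition. Suppose that $\mu\{|C-c|\ge e^{-s}\}\ge\beta$. After changing the signs of $C$ and $c$ if necessary, we can choose

$$B\subset\{C\ge c+e^{-s}\}\qquad\text{with}\qquad\mu(B)=\beta/e=e^{-b}.$$

Let $x(\lambda)=y+\lambda u$ be the segment given by Lemma 1. Put $A'=A\cap\{C\le c\}$ in case (a), and $A'=A$ in case (b). In both cases $\mu(A')\ge\alpha/2$. Write

$$\Lambda=a+\ln(1+b/\gamma),\qquad J=\{\lambda\in(0,1):x(\lambda)\in A\}.$$

**Step 1: the segment visits $A$.** We claim that there is an $\ell\in(0,1]$ with $\ln(17/\ell)\le3\Lambda$ such that, with probability at least $\alpha/8$,

$$|J|\ge\ell\qquad\text{and}\qquad x(\lambda_1)\in A'\ \text{ for some }\lambda_1\in(0,1). \tag{B1}$$

Suppose first that $\gamma\le6$, and let $\delta=\alpha/(4b)$. For $\lambda\in(1-\delta,1)$, Property 1 gives

$$\mathrm P_B[x(\lambda)\notin A']\le e^{\alpha/4}(1-\alpha/2)\le1-\alpha/4 .$$

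The time spent in $A'$ during this interval is at most $\delta$ and has mean at least $\delta\alpha/4$. With probability at least $\alpha/8$, it is therefore at least $\ell=\delta\alpha/8=\alpha^2/(32b)$. Since $b\le6(1+b/\gamma)$,

$$\ln(17/\ell)\le\ln(3264/\alpha^2)+\ln(1+b/\gamma)\le3\Lambda .$$

Suppose next that $\gamma>6$. Let $\delta=\min\{1,\gamma/(2b)\}$ and $\ell=\delta/2$. For $\lambda\in(1-\delta,1)$, Property 1 gives

$$\mathrm P_B[x(\lambda)\notin A]\le e^{-\gamma/2}<0.05 .$$

By Markov's inequality, $|J|\ge\ell$ with probability at least $0.9$. Since $1-\alpha/2<0.51$, Property 1 also gives $\mathrm P_B[x(\lambda_1)\in A']\ge0.4$ for a fixed $\lambda_1$ close enough to $1$. So Eq. (B1) holds with probability at least $0.3>\alpha/8$. Moreover, $\ln(17/\ell)\le\ln68+\ln(1+b/\gamma)\le3\Lambda$.

**Step 2: the cost grows slowly along the segment.** Put $F(\lambda)=C(x(\lambda))$, and let $I$ be the mean of $|F|$ on the circle $|\lambda|=4$. Property 3 gives $\mathrm E_B[Ie^{-8Q}]\le1$. By this bound, Property 2 and Markov's inequality, each of

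$$Q\le80(a+b),\qquad I\le e^{8Q+a}$$

fails with probability at most $e^{-a}=\alpha/20$. Since $\alpha/10<\alpha/8$, we can fix a point $y\in B$ for which both bounds and Eq. (B1) hold.

Cauchy's formula gives $|F|,|F'|\le4I$ on $|\lambda|\le3$. On that disc, therefore,

$$|F-c|,\ |F'|\le M,\qquad\text{where }\ln M=642(a+b).$$

We also have $\|u\|\le\sqrt Q\le M$.

**Step 3: the Remez estimate.** In case (a), set $g=F'$. Since $F(0)\ge c+e^{-s}$ and $F(\lambda_1)\le c$, the mean value theorem gives a point $\lambda_0\in[0,1]$ with $|g(\lambda_0)|\ge e^{-s}$. On $J$ we have $|g|\le\|u\|\,e^{-t}\le Me^{-t}$.

In case (b), set $g=F-c$ and $\lambda_0=0$. Again $|g(\lambda_0)|\ge e^{-s}$, and $|g|\le Me^{-t}$ on $J$.

Lemma 3, applied to $z\mapsto g(\lambda_0+z)$ and the set $J-\lambda_0$, gives

$$t\le4\ln\frac{17}\ell\,(\ln M+s)\le12\cdot642\,\Lambda\,(s+a+b).$$

Since $12\cdot642<8000$, Eq. (3) fails. ∎

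## Appendix C: Proofs of Lemma 2 and Theorem 2

**Lemma 2.** On the event in question, $\tau|\partial_jC|>|C-c|$ for some $j$. It suffices to bound the probability of each of these $m$ events by $\tau$.

Fix the other angles and write $C-c=p+q\cos x$, where $x$ is a translate of $\theta_j$. The event is $|p+q\cos x|<\tau|q\sin x|$, and it is empty if $q=0$. Otherwise, let $\varphi=\arctan\tau$. Multiplying by $\cos\varphi/|q|$ shows that $-(p/q)\cos\varphi$ lies between $\cos(x+\varphi)$ and $\cos(x-\varphi)$. So $x$ is within $\varphi$ of a solution of

$$\cos\xi=-(p/q)\cos\varphi .$$

There are at most two solutions on the circle. The probability is therefore at most $4\varphi/(2\pi)\le\tau$. ∎

**Theorem 2, parts 1 and 2.** Suppose that the family is flat or concentrated of order $\omega_n$. Then hypothesis (a) or (b) of Theorem 1 holds with $t=c_0n$ and $\gamma=\kappa_0\omega_n$, for some positive constants $c_0$ and $\kappa_0$. In particular, $a=O(1)$.

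Take $\beta=e^{-\kappa\omega_n}$. The right side of Eq. (3) is at most $K(s+1+\kappa\omega_n)$, where $K$ is independent of $n$ and stays bounded as $\kappa\to0$. Choose $s=c_0n/(2K)$. Then Eq. (3) holds for large $n$ if $\kappa$ is small enough, and it holds for every fixed $\kappa$ if $\omega_n=o(n)$. For such $\kappa$,

$$\mu\{|C-c_n|\ge e^{-s}\}<e^{-\kappa\omega_n},\qquad s=\Omega(n).$$

This is the required concentration. Lemma 2 with $\tau=e^{-s/2}$ now gives

$$\mu\{\|\nabla C\|>\sqrt m\,e^{-s/2}\}\le e^{-\kappa\omega_n}+me^{-s/2}.$$

Since $m\le e^{o(n)}$ and $\Omega(1)\le\omega_n\le O(n)$, the right side is $e^{-\Omega(\omega_n)}$. If $\omega_n=o(n)$, it is at most $e^{-\kappa\omega_n/2}$ for large $n$, with $\kappa$ arbitrary. This is the required flatness.

**Theorem 2, part 3.** We may assume $c_n\in[-1,1]$, since moving $c_n$ to the nearest point of that interval does not increase $|C-c_n|$. Here $a=O(\ln n)$ and $\gamma\ge\alpha\ge1/\mathrm{poly}(n)$.

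Take $s=b=\epsilon n/\ln n$ with $0<\epsilon\le1$. The bracket in Eq. (3) is $O(\ln n)$, uniformly in $\epsilon$. So Eq. (3) holds for a small constant $\epsilon$ and all large $n$. It follows that

$$\mathrm{Var}[C]\le\mathrm E(C-c_n)^2\le e^{-2s}+4e^{1-b}=e^{-\Omega(n/\log n)} .$$

Equation (2) and Chebyshev's inequality give the remaining claims. ∎

## Appendix D: Proof of Proposition 1

**Part 1.** A barren plateau implies both properties of order $1$. Conversely, by Theorem 2 we may assume that $f=C-c_n$ satisfies $|f|\le e^{-t}$ on a set of fixed measure $\alpha$, with $t=\Omega(n)$. We may also assume $f\not\equiv0$, so that $\ln|f|$ is integrable.

Fix all angles except $\theta_j$, and factor $e^{i\theta_j}f$ as a polynomial of degree at most two in $e^{i\theta_j}$. This shows that $\ln|f|$ minus its mean over $\theta_j$ is a sum of at most two functions $\ln|1-\zeta e^{\pm i\theta_j}|$ with $|\zeta|\le1$. Each such function is at most $\ln2$ and has second moment

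$$\sum_{l\ge1}\frac{|\zeta|^{2l}}{2l^2}\le\frac{\pi^2}{12}.$$

Averaging over the later angles, we see that the Doob martingale differences $d_j$ of $\ln|f|$ satisfy

$$d_j\le\ln4,\qquad\mathrm E[d_j^2\mid\theta_{<j}]\le4 .$$

Chebyshev's inequality gives $\mathrm E\ln|f|\le-t+2\sqrt{m/\alpha}$. For $0<p\le1/2$, the bound $e^x\le1+x+x^2$, valid for $x\le1$, gives $\mathrm E[e^{pd_j}\mid\theta_{<j}]\le e^{4p^2}$. Since $|f|\le2$,

$$\mathrm{Var}[C]\le4\,\mathrm E|f|^p\le4\exp\big(-pt+2p\sqrt{m/\alpha}+4p^2m\big).$$

For $m=O(n)$ and a small constant $p$, this is $e^{-\Omega(n)}$. Equation (2) completes the proof.

**Part 2.** Let $\psi_j=U_j\cdots U_1\psi$. Define $R_m=\sqrt O$ and $R_{j-1}=\mathrm E[U_j^\dagger R_jU_j]$. Let $P_\pm$ be the eigenprojections of $H_j$. Then

$$U_j^\dagger R_j\psi_j=R_{j-1}\psi_{j-1}+e^{i\theta_j}\chi_++e^{-i\theta_j}\chi_-,\qquad \chi_\pm=W_j^\dagger P_\pm R_jP_\mp W_j\psi_{j-1}.$$

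The vectors $\chi_+$ and $\chi_-$ are orthogonal. Put $p=\|R_{j-1}\psi_{j-1}\|$ and $q=(\|\chi_+\|^2+\|\chi_-\|^2)^{1/2}$. Then

$$\|R_j\psi_j\|^2=p^2+q^2+2r\cos(\theta_j-\varphi)$$

for some $\varphi$ and some $r\ge0$. The Cauchy–Schwarz inequality gives $r\le pq$. By Jensen's formula, the mean over $\theta_j$ of the logarithm of this expression is

$$\ln\frac{p^2+q^2+\sqrt{(p^2+q^2)^2-4r^2}}2\ \ge\ \ln p^2 .$$

Iterating from $j=m$ down to $j=1$ gives $\mathrm E\ln C\ge2\ln\|R_0\psi\|$. Since $\sqrt O\ge O$, we have

$$\|R_0\psi\|\ge\langle\psi|R_0|\psi\rangle\ge\mathrm E\,C .$$

This proves Eq. (4). The last claim follows from $0\le C\le1$ and $\mathrm E\ln C\le-\alpha t$. ∎

## Appendix E: Proof of Proposition 2

Let $m=k^4$. Apply the rotations $e^{-i\theta_jZ_j/2}$ to $|+\rangle^{\otimes m}$, so that $\langle X_j\rangle=\cos\theta_j$. Define

$$T(z)=e^{-z^2/4}\prod_j\Big(\mathbb 1+\frac{izX_j}{\sqrt m}\Big),\qquad F(z)=\langle T(z)\rangle=e^{-z^2/4}\prod_j\Big(1+\frac{iz\cos\theta_j}{\sqrt m}\Big).$$

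For a function $\phi$ of $z$, let

$$\mathcal D\phi=(2i)^{-k}\sum_{l=0}^k(-1)^l\binom kl\,\phi\Big(\frac{k-2l}{\sqrt k}\Big).$$

For real $z$ we have $T(z)^\dagger=T(-z)$ and $\|T(z)\|\le e^{z^2/4}$. Since $k$ is even, $O=e^{-k/4}\mathcal DT$ is Hermitian with $\|O\|\le1$. The corresponding cost is $C=e^{-k/4}\mathcal DF$.

**The mean.** Let $N$ be a centered Gaussian variable of variance $1/2$. Then $\mathrm E\,F(z)=e^{-z^2/4}=\mathbb E\,e^{izN}$. Hence

$$\mathrm E\,C=e^{-k/4}\,\mathbb E\sin^k\!\big(N/\sqrt k\big)\ge e^{-k/4}(\sin1)^k\,\mathbb P\big[\sqrt k\le N\le2\sqrt k\big]\ge e^{-5k}.$$

**Typical values.** For $p=1,2$, put $S_p=m^{-1/2}\sum_j\cos(p\theta_j)$. By Chebyshev's inequality, $|S_1|,|S_2|\le\sqrt2$ on a set of measure at least $1/2$. We work on that set.

For $k\ge4$ and $|z|\le2k$ we have $|z|/\sqrt m\le1/2$. Using $|\ln(1+w)-w+w^2/2|\le|w|^3$ for $|w|\le1/2$, we obtain

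$$\ln F(z)=izS_1+\frac{z^2S_2}{4\sqrt m}+\eta,\qquad|\eta|\le\frac{|z|^3}{\sqrt m}\le8k .$$

Thus $|F|\le e^{12k}$ on this disc. Cauchy's estimate with radius $k$ gives $|F^{(k)}|\le k!\,k^{-k}e^{12k}\le e^{12k}$ on $[-\sqrt k,\sqrt k]$. Up to a phase, $\mathcal D$ is $2^{-k}$ times a $k$-th finite difference with step $2/\sqrt k$. Therefore

$$|C|\le k^{-k/2}e^{12k}.$$

For large $k$ this is less than half of $e^{-5k}$. Comparing with the mean gives $\mathrm{Var}[C]\ge e^{-10k}/8$.

Lemma 2 with $c=0$ and $\tau=1/(6m)$ shows that $\|\nabla C\|\le6m^{3/2}|C|$ outside a set of measure $1/6$. This gives the stated bound on a set of measure at least $1/3$.

**Few qubits.** The observable $O$ is a function of $\sum_jX_j$. The same cost is therefore obtained with one work qubit and a counter of $\lceil\log_2(m+1)\rceil$ qubits. After each rotation, measure $X$ on the work qubit, update the counter, and reset the work qubit to $|+\rangle$. ∎
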